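# Online bi-clustering in polynomial time: the price of logarithmic regret

Claude

*Autonomous unpublished manuscript*

## Abstract

The entries of an $n\times n$ matrix are predicted sequentially under the square loss. Against bi-clustered matrices with a bounded number of clusters, exponential weights have regret $O(n+\log T)$ but take exponential time, while semidefinite methods take polynomial time and have regret $O(\sqrt{nT})$. We show that, under a planted constraint satisfaction hypothesis, no polynomial-time forecaster attains the fast rate, even against a single bicluster. Every such forecaster has regret $\Omega(n^{2/3}T^{1/3})$ on a family of instances. If the hypothesis holds for constraints of small polynomial size, this regret is at least $n^{1+c}$ for a constant $c>0$. For forecasters that are low-degree polynomials in the past outcomes, we prove an unconditional lower bound of order $\sqrt{nT}$, up to logarithms. In the other direction, we give a polynomial-time forecaster with regret $O(n^{3/2}\log(nT))$ on every sequence.

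## 1 Introduction

Bi-clustering describes a data matrix by grouping its rows and its columns so that each block is nearly constant. In a recommender system, the rows are customers, the columns are products, and the ratings arrive in an order that the system does not control. Loustau [14] studied this problem for individual sequences. He used the exp-concavity of the square loss to obtain regret bounds that are logarithmic in the horizon. His forecaster integrates over all clusterings, which leaves open whether an efficient algorithm can reach such rates. This paper addresses that question.

The size $n$ and the horizon $T$ are known. At each time $t$, the forecaster receives an entry $(i_t,j_t)\in[n]^2$, predicts $\hat y_t\in[-1,1]$, and then observes $y_t\in[-1,1]$. Its regret against a class $\mathcal M$ of matrices is

$$\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{M\in\mathcal M}\sum_{t=1}^T(y_t-M_{i_tj_t})^2 .$$

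Let $\mathcal M(k_1,k_2)$ be the set of matrices in $[-1,1]^{n\times n}$ that are constant on the blocks of some partition into at most $k_1$ row clusters and $k_2$ column clusters. Exponential weights over all partitions, with block values rounded to multiples of $1/T$, give the following benchmark.

**Theorem 1 ([5, Section 3.3]; see also [14, Proposition 1])** *There is a forecaster whose regret against $\mathcal M(k_1,k_2)$ on every sequence is at most*

$$8n\log(k_1k_2)+8k_1k_2\log(2T+1)+2 .$$

Our lower bounds concern the simplest subclass, the matrices with a single bicluster:

$$\mathcal B:=\{\pm\mathbf 1_A\mathbf 1_B^\top:\ A,B\subseteq[n]\}\subseteq\mathcal M(2,2).$$

Against $\mathcal B$, the semidefinite algorithms of [6, 4], which follow the work of Hazan, Kale and Shalev-Shwartz [10], have regret $O(\sqrt{nT})$ in polynomial time. Learning each entry separately gives $O(n^2\log T)$. For noiseless binary matrices with a bounded number of clusters, $O(n\log n)$ mistakes can be guaranteed efficiently [11].

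For a single bicluster, efficiency is thus essentially free both for the absolute loss and in the noiseless case. One could expect the same for the square loss. We prove three results on this question.

- **Efficient forecasters cannot attain the fast rate** (Theorem 3). Under a planted constraint satisfaction hypothesis, regret $O(n^{1-\gamma}T^\gamma)$ is impossible for every $\gamma<1/3$. Under its polynomial-size version, so is regret $n^{1+c}\operatorname{polylog}T$, for some $c>0$. The forecaster may be randomized and need not predict with a bi-clustered matrix.
- **Low-degree forecasters cannot improve on $\sqrt{nT}$** by more than logarithmic factors (Theorem 4). This needs no hypothesis.
- **Logarithmic regret is efficiently achievable at the price $n^{3/2}$** (Theorem 2).

The lower bounds use the freedom to choose which entries are observed. We divide the ratings of each customer into $\Delta$ groups, and each group belongs to a different hard prediction problem. Exploiting all these problems would normally require many clusters. We choose the observed entries so that a single bicluster does it: the columns of the bicluster meet each of its rows only in the group where that row carries a signal.

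The closest earlier lower bound is due to Assos, Brahmbhatt and Hazan [3]. Under a hypergraphic planted clique conjecture, they separate efficient from minimax regret for tracking with exp-concave losses. Their basic instance can be read as a planted bicluster, but the regret it forces is smaller than the number of rows, so it is compatible with an $O(n)$ bound. The low-degree gap for block models in [15] grows with the number of clusters and is bounded when that number is bounded. For sparse linear regression, [19] separates slow and fast rates for estimators that are required to be sparse. The use of random constraint satisfaction problems against improper learners goes back to [7].

Section 2 presents the algorithm and its regret bound. Section 3 states the lower bounds, and Section 4 concludes. Sections 5 and 6 contain the proofs of the lower bounds and the auxiliary lemmas.

## 2 General algorithm and regret bound

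We write $\|\cdot\|$ for the operator norm and $e_i$ for the basis vectors of $\mathbb R^n$. Set

$$\mathcal G:=\{-1,-1+1/T,\dots,1\},\qquad D:=|\mathcal G|(n^2+2n),\qquad \Lambda:=\log D .$$

### 2.1 The algorithm

At time $t$, we use the past and the entry $(i_t,j_t)$ to construct a symmetric $D\times D$ matrix $X_t(z)$. It is affine in $z\in[-1,1]$ and satisfies $\|X_t(z)\|\le1/4$. Starting from $S_0=0$, each trial runs as follows.

- Form the affine function $F_t(z)=\operatorname{tr}\big(e^{S_{t-1}}X_t(z)\big)$.
- If $F_t(1)\ge0$, predict $\hat y_t=1$. Otherwise, if $F_t(-1)\le0$, predict $\hat y_t=-1$. Otherwise predict the zero of $F_t$.
- Observe $y_t$, and put $Z_t=(y_t-\hat y_t)X_t(\hat y_t)$ and $S_t=S_{t-1}+Z_t-Z_t^2$.

This combines defensive forecasting [18] with a variance-corrected trace exponential, as used in [17, 16].

**Proposition 1** *For any deterministic sequence, $S_T\preceq\Lambda I$.*

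*Proof.* We have $\|Z_t\|\le1/2$, and $e^{x-x^2}\le1+x$ for $|x|\le1/2$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ therefore gives

$$\operatorname{tr}e^{S_t}\le\operatorname{tr}e^{S_{t-1}}+(y_t-\hat y_t)F_t(\hat y_t).$$

The last term is nonpositive by the choice of $\hat y_t$. Hence $\operatorname{tr}e^{S_T}\le D$. ∎

### 2.2 A logarithmic regret bound

For $\beta\in\mathcal G$, call round $t$ *early for $\beta$* if

$$\sum_{u<t:\ (i_u,j_u)=(i_t,j_t)}(\beta-\hat y_u)^2<16\Lambda,$$

and *late for $\beta$* otherwise. We take $X_t(z)$ block diagonal. For each $\beta$, it has one block of size $2n$ and one scalar block for each entry. If round $t$ is early for $\beta$, the large block is

$$\frac{\beta-z}{9\sqrt n}\begin{pmatrix}0&e_{i_t}e_{j_t}^\top\\ e_{j_t}e_{i_t}^\top&0\end{pmatrix}.$$

If it is late, the scalar block of the entry $(i_t,j_t)$ is $(\beta-z)/8$. All other blocks are zero. The algorithm runs in time polynomial in $n$ and $T$, and it does not use the numbers of clusters.

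**Theorem 2** *For any deterministic sequence, this forecaster satisfies*

$$\sum_{t=1}^T(y_t-\hat y_t)^2\le\inf_{k_1,k_2}\ \inf_{M\in\mathcal M(k_1,k_2)}\left\{\sum_{t=1}^T(y_t-M_{i_tj_t})^2+36\sqrt{k_1k_2}\;n^{3/2}\Lambda\right\}+2 .$$

*Proof.* Fix $\beta\in\mathcal G$, and put $r_t=y_t-\hat y_t$ and $d_t=\beta-\hat y_t$. The excess loss over the prediction $\beta$ at time $t$ is $2r_td_t-d_t^2$. Let $R_{ij}$ be the sum of $r_td_t$ over the early rounds at the entry $(i,j)$.

Apply Proposition 1 to the scalar block of $(i,j)$. Since $r_t^2\le4$, the late rounds at this entry have total excess loss at most $16\Lambda$. If there is any late round, the early rounds at this entry satisfy $\sum d_t^2\ge16\Lambda$. In both cases, the total excess loss at $(i,j)$ is at most $2R_{ij}$.

In the large block, $\sum_tZ_t^2$ is diagonal. The early rounds at any entry satisfy $\sum d_t^2\le16\Lambda+4\le20\Lambda$, so each diagonal element is at most $\frac4{81n}\cdot20n\Lambda\le\Lambda$. Proposition 1 then gives $\|R\|\le18\Lambda\sqrt n$. For every rectangle $A\times B$, we obtain

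$$\sum_{t:\,(i_t,j_t)\in A\times B}\big[(y_t-\hat y_t)^2-(y_t-\beta)^2\big]\le2\,\mathbf 1_A^\top R\,\mathbf 1_B\le36\Lambda\sqrt{n|A||B|}. \tag{2.1}$$

Rounding the block values of $M$ to $\mathcal G$ changes its cumulative loss by at most $2$. We sum (2.1) over the blocks of $M$ and use the Cauchy–Schwarz bound $\sum_{A,B}\sqrt{|A||B|}\le n\sqrt{k_1k_2}$. ∎

## 3 Minimax regret under computational constraints

Theorem 2 pays $n^{3/2}$ where Theorem 1 pays $n$. We now ask whether an increase is necessary.

All outcomes in this section are signs. The *gain* of a sequence of predictions $(z_t)$ is its improvement over predicting zero:

$$\Gamma(z):=\sum_{t=1}^T\big[1-(y_t-z_t)^2\big]=\sum_{t=1}^T(2y_tz_t-z_t^2).$$

We write $\Gamma(M)$ when $z_t=M_{i_tj_t}$. The regret against $\mathcal B$ is $\max_{M\in\mathcal B}\Gamma(M)-\Gamma(\hat y)$.

### 3.1 Polynomial-time forecasters

Let $\Sigma$ be a finite vector space over $\mathbb F_2$. A law $\mu$ on $\Sigma^K$ is *$r$-wise uniform* if any $r$ of its coordinates are independent and uniform. A *constraint* on $N$ variables is a pair $(J,b)\in[N]^K\times\Sigma^K$. We compare two laws for a list of $n$ constraints.

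- **Null law.** The constraints are independent and uniform.
- **Planted law.** A uniform $\sigma\in\Sigma^N$ is drawn once. Independently for each constraint, $J$ is uniform and $b=(\sigma_{J_1},\dots,\sigma_{J_K})+\omega$. Here $\omega$ is drawn from $\mu$ with probability $1/2$, and is uniform otherwise.

The planted constraint satisfaction conjecture asserts that, for a fixed $r$-wise uniform $\mu$, these laws cannot be distinguished in polynomial time when $n\le N^{(r+1)/2-\varepsilon}$. The threshold is supported by statistical query lower bounds in the Boolean case [9], and by sum-of-squares refutation lower bounds over all finite alphabets [13]. We only use $r=10$ and $\varepsilon=1/4$.

**Hardness assumption $\mathcal H_0$:** *For every fixed 10-wise uniform $\mu$ and for $n\le N^{21/4}$, no randomized polynomial-time test distinguishes the two laws with both error probabilities tending to zero.*

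**Hardness assumption $\mathcal H(\delta)$:** *The same holds when $\mu$ may depend on $N$, provided that it can be sampled in polynomial time and $K|\Sigma|\le N^\delta$ for large $N$.*

The second assumption is stronger than the usual fixed-size conjecture. As evidence for it, Lemma 3 proves $\mathcal H(1/100)$ in the low-degree model of [12].

Given a forecaster, let $\mathcal R(n,T)$ be the supremum, over deterministic sequences, of its expected regret against $\mathcal B$.

**Theorem 3** *Consider any randomized forecaster running in time polynomial in $n$ and $T$.*

*(i) Under $\mathcal H_0$, for every power of two $\Delta\ge2$, there are infinitely many $n$ such that, with $T=n\Delta^3$,*

$$\mathcal R(n,T)>\frac{n\Delta}{80}=\frac{n^{2/3}T^{1/3}}{80}.$$

*(ii) Under $\mathcal H(\delta)$ with $0<\delta\le1/4$, there are infinitely many $n$, with horizons $T\le n^2$, such that*

$$\mathcal R(n,T)>\frac{n^{2/3}T^{1/3}}{80}\ge n^{1+\delta/80}.$$

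*Both statements hold even if no entry is repeated and the forecaster receives the whole list of entries in advance.*

The minimax regret against $\mathcal B$ is $O(n)$ at every horizon, since $|\mathcal B|\le2\cdot4^n$. The obstruction is therefore purely computational. The theorem applies to every class containing $\mathcal B$, such as the rank-one matrices with entries in $[-1,1]$.

It also applies to the Voronoi experts of [14]. With the features $e_i$ and $e_j$, every partition of the rows or columns into two sets is the Voronoi partition of its two centroids. The running mean in a cell loses only $O(\log T)$ against the best constant [5, Section 3.2]. The sparsity penalty of [14] is then $O(n\log T)$. By (ii), no polynomial-time algorithm achieves this penalty uniformly in $n$ and $T$.

### 3.2 Low-degree forecasters

A second construction raises the exponent of $T/n$ from $1/3$ to $1/2$ for a restricted class of forecasters. Say that a forecaster has *degree less than $m$* if each $\hat y_t$ is a polynomial of degree less than $m$ in $y_1,\dots,y_{t-1}$. Its coefficients may depend arbitrarily on the whole list of entries.

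**Theorem 4** *There is a constant $C$ such that, for every large integer $q$, there are $n\le2^{Cq^5}$, a fixed list of $T=4^qn/8$ distinct entries, and a law on $\{-1,1\}^T$ with the following properties.*

*(a) Any set of at most $2^{q^2/4}$ outcomes is independent and uniform.*

*(b) $\mathbb E\max_{M\in\mathcal B}\Gamma(M)\ge\sqrt{nT}/(20q^2)$.*

*Consequently, every forecaster of degree less than $\lfloor2^{q^2/4}\rfloor$ has expected regret at least $\sqrt{nT}/(20q^2)$ against $\mathcal B$.*

Both the degree and the ratio of this regret to $n$ grow faster than any power of $\log n$. The result survives noise: flipping each outcome independently with probability $1/8$ preserves (a) and halves the gain of the comparator constructed in the proof.

## 4 Conclusion

For a bounded number of clusters, consider the infimum of the exponents $\theta$ for which regret $n^\theta\operatorname{polylog}(nT)$ is achievable in polynomial time. Under $\mathcal H(\delta)$, Theorems 2 and 3 place it in $(1,3/2]$, whereas unrestricted forecasters achieve $\theta=1$. The logarithmic regret of online bi-clustering thus has a polynomial computational price, already for one bicluster.

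We have not determined this exponent, and we made no attempt to optimize the constant $\delta/80$. It is also open whether the polynomial gap follows from $\mathcal H_0$ alone, and whether the exponent $1/2$ of Theorem 4 holds for all polynomial-time forecasters under a standard assumption.

## 5 Proofs

### 5.1 Proof of Theorem 3

Let $\Delta\ge2$ be a power of two and put $L=\Delta^2$. Let $\mathbb F$ be the field with $L$ elements, with trace $\operatorname{Tr}:\mathbb F\to\mathbb F_2$. Each constraint will produce one row, observed on $\Delta$ groups of $L$ entries. We call these groups *ports*.

**Step 1: the hidden state of a row.** Draw $E\in\{0,1,\dots,\Delta\}$ with $\mathbb P(E=a)=1/L$ for each port $a\in[\Delta]$. The event $E=a$ will mean that port $a$ carries a signal. Given $E$, draw the following objects independently.

- A status vector $s\in\mathbb F_2^\Delta$. If $E=a\ge1$, then $s_a$ is uniform, and all the other coordinates equal a second, independent uniform bit. If $E=0$, then with probability $1-2/\Delta$ the vector is uniform among those with exactly $\Delta/2$ ones, and otherwise it is uniform.
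- For each port, a seed $u_a\in\mathbb F$. It is zero if $E=a$, and uniform on $\mathbb F\setminus\{0\}$ otherwise.
- For each port, a uniform bit $\epsilon_a$ and a uniform polynomial $\zeta_a$ over $\mathbb F$ of degree at most four, identified with an element of $\mathbb F^5$.

For $a\in[\Delta]$ and $p\in\mathbb F$, define

$$U_a=(s_a,\zeta_a),\qquad W_{a,p}=\epsilon_a+\operatorname{Tr}(u_ap)+\operatorname{Tr}\zeta_a(p). \tag{5.1}$$

**Step 2: the law $\mu$.** Take $\Sigma=\mathbb F_2\times\mathbb F^5$. Extend each bit $W_{a,p}$ to an element of $\Sigma$ by appending an independent uniform element of $\mathbb F^5$. Split each $U_a$ into three additive shares, and each extended $W_{a,p}$ into two. The shares are uniform subject to their sum, independently for different symbols.

Let $\mu$ be the law of all the shares. Then

$$K=3\Delta+2\Delta^3,\qquad|\Sigma|=2\Delta^{10},\qquad K|\Sigma|\le6\Delta^{13}.$$

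By Lemma 2, $\mu$ is 10-wise uniform.

**Step 3: from constraints to a sequence.** Index the columns by

$$(a,p,w,c,v)\in[\Delta]\times\mathbb F\times[N]^3\times\Sigma\times[N]^2 .$$

There are $n:=2\Delta^{13}N^5$ columns. We use $n$ constraints, one for each row.

Consider a constraint $(J,b)$. Let $w_a\in[N]^3$ be the part of $J$ at the three positions of the shares of $U_a$, and let $c_a\in\Sigma$ be the sum of $b$ over these positions. Let $v_{a,p}\in[N]^2$ be the part of $J$ at the two positions of the shares of $W_{a,p}$, and let $o_{a,p}$ be the first bit of the sum of $b$ over these positions.

For each $(a,p)$, we present the entry of this row in column $(a,p,w_a,c_a,v_{a,p})$, with outcome $(-1)^{o_{a,p}}$. This gives $T=n\Delta L=n\Delta^3\le n^2$ distinct entries, presented in a fixed order.

**Step 4: the null law.** Under the null law, the outcomes are independent uniform signs, independent of the whole list of entries. Since $e^{-z^2/2}\cosh z\le1$, every forecaster satisfies $\mathbb E\,e^{\Gamma(\hat y)/2}\le1$. Hence

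$$\mathbb P\big(\Gamma(\hat y)\ge n\Delta/160\big)\le e^{-n\Delta/320}. \tag{5.2}$$

**Step 5: the planted law.** Put $\sigma(w)=\sigma_{w_1}+\sigma_{w_2}+\sigma_{w_3}$, and let $\tau(v)$ be the first bit of $\sigma_{v_1}+\sigma_{v_2}$. For a column $(a,p,w,c,v)$, write $c+\sigma(w)=(s',\zeta')$. Call the column *live* if $s'=1$, and give it the sign

$$(-1)^{\tau(v)+\operatorname{Tr}\zeta'(p)} .$$

These attributes depend only on the column and on $\sigma$. Let $B_+$ and $B_-$ be the sets of live columns with sign $+1$ and $-1$.

Call a row *good* if its $\omega$ was drawn from $\mu$ and, for some port $a$,

$$E=a,\qquad s_a=1,\qquad s_{a'}=0\ \text{ for all }a'\ne a,\qquad\epsilon_a=0 .$$

Rows are good independently, each with probability $\frac12\cdot\frac\Delta L\cdot\frac14\cdot\frac12=\frac1{16\Delta}$. The set $A$ of good rows therefore satisfies $|A|\ge n/(20\Delta)$ with probability tending to one.

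Take a good row with $E=a$. For every port $a'$, we have $c_{a'}+\sigma(w_{a'})=U_{a'}$. The columns observed in this row are thus live at port $a$ and at no other port. At port $a$, both $u_a$ and $\epsilon_a$ vanish, so (5.1) gives

$$o_{a,p}=\tau(v_{a,p})+\operatorname{Tr}\zeta_a(p).$$

All $L$ outcomes at this port equal the signs of their columns. It follows that

$$\Gamma(\mathbf 1_A\mathbf 1_{B_+}^\top)+\Gamma(-\mathbf 1_A\mathbf 1_{B_-}^\top)=L|A| .$$

With probability tending to one, we therefore have

$$\max_{M\in\mathcal B}\Gamma(M)\ge n\Delta/40. \tag{5.3}$$

**Step 6: the test.** Suppose that $\mathcal R(n,T)\le n\Delta/80$ for all large $N$. Run the forecaster $n$ times on the constructed sequence, with independent internal randomness. Declare the instance planted if some run has gain at least $n\Delta/160$.

By (5.2), the error probability under the null law is at most $ne^{-n\Delta/320}$. On any instance satisfying (5.3), the expected gain of one run is at least $n\Delta/80$. The gain never exceeds $T=n\Delta^3$, so each run reaches the threshold with probability at least $1/(160\Delta^2)$. Since $n/\Delta^2\to\infty$, the error probability under the planted law also tends to zero. The test runs in polynomial time.

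For (i), keep $\Delta$ fixed. Then $n\le N^{21/4}$ for large $N$, and the test contradicts $\mathcal H_0$.

For (ii), let $\Delta$ be the largest power of two not exceeding $N^{\delta/14}$. For large $N$, we have $K|\Sigma|\le N^\delta$ and $n\le N^{21/4}$, so the test contradicts $\mathcal H(\delta)$. Finally, $\Delta\ge n^{\delta/74}/2$, which gives $n\Delta/80\ge n^{1+\delta/80}$ for large $n$. ∎

### 5.2 Proof of Theorem 4

We again divide each row into ports. This time the live port is selected by counting hidden bits, a device related to the constructions of graphs with many induced matchings (see [2]). We use two published facts.

- (Erdős and Sachs [8]) For $d\ge3$ and $g\ge1$, there is a $d$-regular graph of girth greater than $2g$ with at most $4d^{2g+1}$ vertices.
- (Alon, Hoory and Linial [1]) A graph of average degree $\bar d\ge2$ and girth greater than $2g$ has at least $(\bar d-1)^g$ vertices.

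**Step 1: the entries.** Set $L=2^q$, $\Delta=L/8$, $N=2^{q^2}$, $g=q^4$ and $Q=[q]^2$. Choose sets $I_1,\dots,I_\Delta\subseteq Q$ of size $q$ such that

$$\sum_{a\ne a'}2^{|I_a\cap I_{a'}|}\le e\Delta^2. \tag{5.4}$$

Such sets exist: for the graphs of independent uniform maps $[q]\to[q]$, each term has expectation $(1+1/q)^q\le e$.

Apply the first fact with $d=L\Delta$, take the bipartite double cover, and split each left vertex into $\Delta$ vertices of degree $L$. The resulting graph $H_0$ has girth greater than $2g$. It has $R\le2^{O(q^5)}$ left vertices and $R/\Delta$ right vertices.

Let $H$ be a disjoint union of copies of $H_0$, indexed by the triples $(a,w,c)$ with

$$a\in[\Delta],\qquad w\in[N]^{Q\setminus I_a},\qquad c\in[N]^{I_a}.$$

At each left vertex of such a copy, label the $L$ edges bijectively by the elements $p\in\mathbb F_2^{I_a}$.

The columns are the right vertices of $H$. The rows are the pairs $(x,r)\in[N]^Q\times[R]$. There are $n=RN^{q^2}\le2^{O(q^5)}$ of each.

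For every $(a,w,r)$, choose an independent uniform permutation $\phi_{a,w,r}$ of $[N]^{I_a}$. Give the left vertex $(a,w,c,r)$ the *name* $\phi_{a,w,r}(c)$. Assign it to the row $(x,r)$, where $x$ equals this name on $I_a$ and equals $w$ elsewhere. Each row receives exactly one left vertex per port. The edges of $H$ thus define $T=n\Delta L=4^qn/8$ distinct entries. We fix the permutations in Step 4.

**Step 2: the outcomes.** Draw independent uniform bits: $\epsilon_\nu$ for each left vertex $\nu$, $z_j$ for each column $j$, and $s_\kappa(m)$ for each $(\kappa,m)\in Q\times[N]$. Consider an edge $(\nu,j)$ with label $p$, at port $a$ of the row $(x,r)$. Its outcome is $(-1)^o$, where

$$o=\epsilon_\nu+z_j+\sum_{\kappa\in I_a}p_\kappa\,s_\kappa(x_\kappa). \tag{5.5}$$

**Step 3: proof of (b).** Call $s_\kappa(x_\kappa)$, $\kappa\in Q$, the bits of the row $(x,r)$. Say that port $a$ is *clear* if these bits vanish on $I_a$. By (5.4), a row has exactly one clear port with probability at least

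$$\frac\Delta L-\frac{e\Delta^2}{L^2}=\frac18-\frac e{64}>\frac1{13}.$$

There is thus an integer $h\in[q,q^2]$ such that, with probability at least $1/(13q^2)$, a row has exactly one clear port and exactly $h$ zero bits. Let $A$ be the set of rows with these two properties and with $\epsilon_\nu=0$ at the clear port.

Call a column of the copy $(a,w,c)$ *live* if exactly $h-q$ of the bits $s_\kappa(w_\kappa)$, $\kappa\notin I_a$, vanish. Let $B$ be the set of live columns with $z_j=0$.

In a row with $h$ zero bits, the columns at port $a$ are live if and only if that port is clear. By (5.5), every observed entry of $A\times B$ therefore has outcome $+1$. The bits $z_j$ are independent of $A$ and of the live columns, so

$$\mathbb E\,\Gamma(\mathbf 1_A\mathbf 1_B^\top)\ge\frac n{26q^2}\cdot\frac L2\ge\frac{\sqrt{nT}}{20q^2}.$$

This holds for every choice of the permutations.

**Step 4: proof of (a).** Call a nonempty set of edges a *dependency* if its linear forms (5.5) sum to zero. It suffices to find permutations with no dependency of size $f\le N^{1/4}$.

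In a dependency $F$, every vertex has even degree, because the bits $\epsilon_\nu$ and $z_j$ must cancel. Each component of $F$ then contains a cycle, so it has more than $2g$ edges. Hence $F$ has at most $f/(2g)$ components.

An edge of $H$ meets at most $L^2$ other edges, so at most $(eL^2)^m$ connected sets of $m$ edges contain a given edge. We choose the sizes of the components, one edge in each, and then the components themselves. The number of sets of $f$ edges with all degrees even is therefore at most

$$2^f\,T^{f/(2g)}(eL^2)^f\le2^{C'qf},$$

for an absolute constant $C'$. By Lemma 4, each such set is a dependency with probability at most $2\cdot2^{-q^2f/10}$. For large $q$,

$$\sum_{f\ge1}2\cdot2^{(C'q-q^2/10)f}<1,$$

so suitable permutations exist.

Finally, for a forecaster of the stated degree, (a) gives $\mathbb E[y_t\hat y_t]=0$ for every $t$. Hence $\mathbb E\,\Gamma(\hat y)\le0$, and the regret bound follows from (b). ∎

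## 6 Appendix

### 6.1 Auxiliary lemmas for Theorem 3

The first two lemmas use the notation of Section 5.1.

**Lemma 1** *Any set of at most three coordinates of $s$ is uniform. For $a\ne a'$, the triple $(s_a,s_{a'},u_a)$ is uniform on $\mathbb F_2^2\times\mathbb F$.*

*Proof.* The law of $s$ is invariant under flipping all coordinates, so sums of an odd number of coordinates are unbiased.

The conditional mean of $(-1)^{s_a+s_{a'}}$ is $0$ if $E\in\{a,a'\}$, and it is $1$ if $E$ is another port. Given $E=0$, it is $-(1-2/\Delta)/(\Delta-1)$. Therefore

$$\mathbb E(-1)^{s_a+s_{a'}}=\frac{\Delta-2}{\Delta^2}-\Big(1-\frac1\Delta\Big)\frac{1-2/\Delta}{\Delta-1}=0 ,$$

which proves the first claim.

The pair $(s_a,s_{a'})$ is uniform both unconditionally and given $E=a$. It is thus independent of the event $\{E=a\}$. Given this event or its complement, $u_a$ is independent of $s$. Finally, $u_a$ is uniform because $\mathbb P(E=a)=1/L$. ∎

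**Lemma 2** *The law $\mu$ is 10-wise uniform.*

*Proof.* A proper subset of the shares of a symbol is uniform and independent of all the symbols. It is therefore enough to consider the symbols whose shares are all selected. We must show that

$$\big((U_a)_{a\in\mathcal A},\ (W_{a,p})_{(a,p)\in\mathcal P}\big)$$

is uniform whenever $3|\mathcal A|+2|\mathcal P|\le10$.

Suppose first that $a\notin\mathcal A$. At most five selected bits belong to port $a$, and $\zeta_a$ appears in no other selected symbol. The values of $\zeta_a$ at up to five distinct points are independent and uniform. These bits are thus uniform and independent of the rest, and we may discard them.

We may now assume that all ports occurring in $\mathcal P$ belong to $\mathcal A$. The polynomials $\zeta_a$ are uniform and independent of $(s,u,\epsilon)$. It remains to show that $(s_a)_{a\in\mathcal A}$ and the bits $\epsilon_a+\operatorname{Tr}(u_ap)$, $(a,p)\in\mathcal P$, are jointly uniform. There are three cases.

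- If $\mathcal P$ is empty, then $|\mathcal A|\le3$ and Lemma 1 applies.
- If $\mathcal P$ uses a single port $a$, then $|\mathcal A|\le2$ and $|\mathcal P|\le3$. By Lemma 1, $(u_a,\epsilon_a)$ is uniform and independent of the selected statuses, which are uniform. The linear forms $\epsilon_a+\operatorname{Tr}(u_ap)$ at up to three distinct points are linearly independent over $\mathbb F_2$.
- Otherwise $|\mathcal A|=|\mathcal P|=2$, with one selected bit at each port. The two independent bits $\epsilon_a$ and Lemma 1 give the claim. ∎

The next lemma is the evidence for $\mathcal H(\delta)$ announced in Section 3.1. It is a standard low-degree computation and is not used in the other proofs.

**Lemma 3** *Let $\mu$ be 10-wise uniform, with $K|\Sigma|\le N^{1/100}$ and $n\le N^{21/4}$. Let $f$ be any sum of functions that each depend on at most $N^{1/100}$ constraints. Then, uniformly in $f$,*

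$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}.$$

*Proof.* Let $1+\ell_\sigma$ be the likelihood ratio of one constraint given $\sigma$. For independent $\sigma$ and $\sigma'$, put $Y=\mathbb E_{\rm null}[\ell_\sigma\ell_{\sigma'}]$. Expanding in the characters $\chi=(\chi_1,\dots,\chi_K)$ of $\Sigma^K$ gives

$$Y=\frac14\sum_{\chi\ne1}\hat\mu(\chi)^2\prod_{i:\,\chi_i\ne1}\Big(\frac1N\sum_{v=1}^N\chi_i(\sigma_v+\sigma'_v)\Big),$$

where $\hat\mu(\chi)=\mathbb E_\mu\chi$. Only characters with at least $11$ nontrivial coordinates contribute.

Each factor in the product is an average of $N$ independent signs, so its $L^r$ norm is at most $\sqrt{r/N}$. For $d\le N^{1/100}$ and large $N$, Hölder's inequality gives

$$n\|Y\|_d\le n\sum_{w\ge11}\big(K|\Sigma|\sqrt{dK/N}\big)^w\le2N^{5.25-11\cdot0.48}=2N^{-0.03}.$$

Project the centered likelihood ratio of the whole instance onto the space of admissible functions $f$. The squared norm of this projection is

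$$\sum_{1\le d\le N^{1/100}}\binom nd\,\mathbb EY^d\le\sum_{d\ge1}(2N^{-0.03})^d=o(1).$$

The Cauchy–Schwarz inequality completes the proof. ∎

### 6.2 Auxiliary lemma for Theorem 4

**Lemma 4** *In the setting of Section 5.2, fix a set $F$ of $f$ edges of $H$ with all degrees even, where $1\le f\le N^{1/4}$. Over the choice of the permutations, $F$ is a dependency with probability at most $2N^{-f/10}$.*

*Proof.* The graph $F$ has at most $f$ vertices. By [1], its average degree is at most $1+f^{1/g}\le2.05$, so $\sum(\deg-2)\le0.05f$. The vertices of degree at least four then have total degree at most $0.1f$. Hence at least $0.45f$ left vertices have degree two.

Take such a vertex $\nu$. Its two edge labels differ in some coordinate $\kappa(\nu)$, which we fix as a function of $F$. These two edges contribute a bit $s_{\kappa(\nu)}(\cdot)$ exactly once to the sum of the forms (5.5). For this bit to cancel, the name of $\nu$ must agree at coordinate $\kappa(\nu)$ with the name of another left vertex of $F$.

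View these equalities as a graph on the pairs (left vertex, coordinate). It has at least $0.45f$ non-isolated vertices, so it contains a forest with $m=\lceil f/5\rceil$ edges. There are at most $f^{2m}$ choices for this forest. If the names were independent and uniform, the equalities of a given forest would hold with probability $N^{-m}$.

The actual names are sampled without replacement, within each permutation, from sets of size $N^q$. This increases the probability of any event on at most $f$ names by a factor of at most $(1-f/N^q)^{-f}\le2$. The probability of a dependency is therefore at most $2(f^2/N)^m\le2N^{-f/10}$. ∎
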